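# Big Histogram Aggregation under Geo-Indistinguishability: Participants, Rounds and Maximum Error on Every Finite Metric

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under local differential privacy, the number of participants needed to estimate every bucket of a histogram grows with the logarithm of the number of buckets. We determine this number under ε-geo-indistinguishability on every finite metric space, allowing interaction. Let γ be the maximum frequency error and β the failure probability, with β ≤ γ ≤ 1/16 and at least 1/γ participants. Up to universal constant factors in the number of participants and in ε, the answer is**

$$\max_{U}\ \frac{\ln(|U|/\beta)}{\gamma\ln\big(1+\gamma(\cosh(\epsilon\operatorname{diam}U)-1)\big)},$$

**where U ranges over sets of at least two buckets. It is attained by adaptively chosen bit flipping matrices, in time polynomial in the numbers of buckets and participants. For D-dimensional grids and fixed ε ≤ 1, γ and β, the answer is Θ(log D) under Manhattan distance and Θ(√D) under Euclidean distance. Interaction is necessary. With the same fixed parameters, the one-round answer on the Euclidean cube is $D^{2/3}$ up to a logarithmic factor. On bounded-degree expanders with n buckets and small fixed ε, the r-round answer is $\Theta((\log n)^{1/r})$.**

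## I. Introduction

Spatial crowdsensing combines fine-grained locations with many sensor readings. The set $S$ of possible records grows exponentially with the number of readings, and soon exceeds the number of participants. Almost all buckets of such a *big histogram* are empty. The aggregator must find the popular ones and estimate their frequencies without reporting spurious ones. The natural accuracy measure is therefore the maximum error over all buckets.

Wang, Huang, Wang, Shen, Xu and Yang [1] posed the problem of big histogram aggregation under geo-indistinguishability [2], [3]. Their bit flipping matrix mechanism (BFMM) sends one noisy bit per bucket, and they bounded its total squared error using nearest-neighbor distances. On a grid, however, BFMM coincides with basic RAPPOR [4]. It protects distant records as strongly as adjacent ones, so for fixed parameters it needs order $\log|S|$ participants to control the maximum error. The optimal protocols for local differential privacy [6], [7] need the same number.

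Geo-indistinguishability allows distant records to be told apart. In this paper, we determine how much this freedom is worth for an arbitrary metric. A set $U$ of buckets is at least as hard as $|U|$ buckets under local differential privacy with parameter $\epsilon\operatorname{diam}U$. We show that, up to constants, this is the only obstacle. Our contributions are as follows, for maximum error $\gamma$ and failure probability $\beta\le\gamma\le1/16$.

- We give an adaptive bit flipping mechanism with $O(\log\log|S|)$ rounds, and a lower bound for all interactive protocols with at least $1/\gamma$ participants. They match on every finite metric, up to universal constants in the number of participants and in $\epsilon$.
- For $\epsilon\le1$, we deduce that every connected unweighted graph of maximum degree $\Delta$ needs $\Theta(\ln(\Delta/\beta)/(\epsilon\gamma)^2)$ participants, whatever its size. We also obtain the tight bound for Euclidean grids in every dimension.
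- We show that a limit of $r$ rounds costs at most a further factor $(\log_2|S|)^{1/r}$. This is tight on expanders, for fixed accuracy and small fixed $\epsilon$. There, histogram aggregation separates one-round, sequential and fully interactive protocols.
- On the binary cube $\{0,1\}^D$, we give a one-round protocol with running time polynomial in $D$. For Euclidean distance and fixed parameters with $\epsilon\le1$, it is optimal among one-round protocols up to a factor $\log D$.

Section II gives the definitions. Section III presents the mechanism, and Section IV its error bounds and overheads. Section V treats specific domains and the role of interaction. Section VI reviews related work, and Section VII concludes.

## II. Definitions

### A. System Model

Let $(S,d)$ be a finite metric space with $|S|\ge2$. Participant $i\in\{1,\dots,N\}$ holds $s_i\in S$, and $p_k$ is the fraction of participants holding $k$. The data are arbitrary.

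A protocol has a bounded number of rounds. In each round the aggregator selects participants and asks them for messages from finite alphabets. A message may depend on the sender's record and private coins, on public coins, and on earlier rounds. The aggregator's coins count as public. A protocol is *sequential* if each participant sends at most one message. The model of [1] has one round.

*Definition 1:* A protocol with output $\hat p$ is *accurate* if, for every dataset,
$$\Pr[\|\hat p-p\|_\infty>\gamma]\le\beta .$$

Throughout, $0<\beta\le\gamma\le1/16$.

### B. Privacy Definition

The aggregator is untrusted, and one privacy budget covers all rounds together.

*Definition 2 ([2], [3]):* A protocol is *$\epsilon$-geo-indistinguishable* if, for every value of the public coins, replacing one participant's record $x$ by $y$ changes the probability of each transcript by a factor of at most $e^{\epsilon d(x,y)}$.

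Fix the public coins. Private coins are independent, so a transcript $\tau$ has probability $\prod_i f_i(\tau,s_i)$ for suitable functions $f_i$. For every possible $\tau$, Definition 2 says
$$f_i(\tau,x)\le e^{\epsilon d(x,y)}f_i(\tau,y).\tag{1}$$
The same holds for partial transcripts.

Let $N^*$ be the least $N\ge1/\gamma$ for which an accurate $\epsilon$-geo-indistinguishable protocol exists. Define $N^*_r$ and $N^*_{\rm seq}$ likewise for $r$-round and sequential protocols.

### C. Crowding Number

*Definition 3:* Let $\psi(t)=\gamma\ln(1+\gamma(\cosh t-1))$. The *crowding number* of $(S,d)$ is
$$\Phi(\epsilon)=\max_{U\subseteq S,\ |U|\ge2}\ \frac{\ln(|U|/\beta)}{\psi(\epsilon\operatorname{diam}U)} .$$

The function $\psi/\gamma$ is the log moment generating function of a symmetric variable in $\{-1,0,1\}$. Thus $\psi$ is convex and increasing on $[0,\infty)$, with $\psi(0)=0$. In particular, $\psi(at)\ge a\psi(t)$ for $a\ge1$. For a universal $c>0$,
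$$c\min\{\gamma^2t^2,\gamma t\}\le\psi(t)\le\min\{\gamma^2(\cosh t-1),\gamma t\}.\tag{2}$$
For the lower bound, if $t\ge4\ln(1/\gamma)$ then $\gamma\cosh t\ge e^{t/2}$. Otherwise $\gamma t^2\le9$, and we use $\cosh t-1\ge t^2/2$.

## III. Adaptive Bit Flipping Mechanism

### A. Adaptive Bit Flipping Matrices

A bit flipping matrix $F$ [1] tells a participant holding $x$ to send independent bits, one per column $A$, each equal to 1 with probability $F_{x,A}$.

Our first round is BFMM with a common flipping probability. With few participants, many empty buckets will look popular. Each later round surrounds the remaining candidates by wider regions and tests whether those regions are populated. Afterwards each region is contracted to a point. Later queries are constant on it, so its share of the privacy budget is never spent again.

For a given number of rounds $r\ge1$, set
$$\rho_1=\frac{\epsilon d}{4},\qquad w_0=\min_{x\ne y}\rho_1(x,y),\qquad \kappa=(\log_2|S|)^{1/r}.$$
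Define widths $w_j$ by $\psi(w_j/2)=\kappa\,\psi(w_{j-1})$. Since $\kappa\ge1$, we have $w_j\ge2w_{j-1}$. Put $\pi_j=1/(1+e^{w_j})$ and $t_+=\max\{t,0\}$.

---
**Algorithm 1** Adaptive Bit Flipping Mechanism

Start with candidates $T_0=S$. For $j=0,\dots,r-1$:

1. If $j=0$, the *groups* are the singletons, and $g_{\{k\}}(x)=w_0\mathbf 1[x=k]$. If $j\ge1$, the groups are the connected components of $T_j$ under the relation $\rho_j(a,b)<2w_j$, and $g_A(x)=(w_j-\rho_j(x,A))_+$.
2. Every participant sends one bit per group $A$, using
$$F_{x,A}=\frac1{1+\exp(w_j-2g_A(x))}.$$
3. Let $\bar Y_A$ be the average bit, and $\hat m_A=(\bar Y_A-\pi_j)/(1-2\pi_j)$. Group $A$ *passes* if $\hat m_A\ge3\gamma/4$. Let $T_{j+1}$ be the union of the passing groups.
4. If $j\ge1$, let $\rho_{j+1}$ be the shortest-path pseudometric on $S$ for the edge lengths
$$\big(\rho_j(x,y)-w_j\mathbf 1[x\in T_j]-w_j\mathbf 1[y\in T_j]\big)_+ .\tag{3}$$

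**Output:** $\hat p_k$ is the round-0 estimate $\hat m_{\{k\}}$ if $k\in T_r$, and 0 otherwise.

---

We call $\{x:g_A(x)>0\}$ the *region* of $A$. The entry $F_{x,A}$ equals $1-\pi_j$ on $A$, equals $\pi_j$ outside the region, and lies between these values elsewhere.

### B. Privacy Constraints

***Lemma 1:*** In round $j\ge1$, the regions are disjoint, each has $\rho_{j+1}$-diameter zero, and
$$\sum_A|g_A(x)-g_A(y)|\le\rho_j(x,y)-\rho_{j+1}(x,y).$$

*Proof:* Distinct groups are at $\rho_j$-distance at least $2w_j$, so their regions are disjoint. In (3), the edges connecting a group have length zero. So does the edge from a point of its region to a nearest group member. This proves the diameter claim.

If neither $x$ nor $y$ lies in a region, use $\rho_{j+1}\le\rho_j$. If they lie in the same region, use $\rho_{j+1}(x,y)=0$ and the fact that $g_A$ is 1-Lipschitz for $\rho_j$.

Otherwise we may assume that $x$ lies in the region of $A$, with nearest member $a$. If $y$ lies in no region, then
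$$\rho_{j+1}(x,y)\le\rho_j(a,y)-w_j\le\rho_j(x,y)-g_A(x).$$
If $y$ lies in the region of $B\neq A$, with nearest member $b$, then
$$\rho_{j+1}(x,y)\le\rho_j(a,b)-2w_j\le\rho_j(x,y)-g_A(x)-g_B(y).\qquad∎$$

***Theorem 1:*** Algorithm 1 is $\epsilon$-geo-indistinguishable.

*Proof:* Fix a transcript, which fixes all matrices, and replace one record $x$ by $y$. Round 0 changes the log-probability by at most $2w_0\le\epsilon d(x,y)/2$.

The log-probability of either value of a bit is 1-Lipschitz in its log-odds, here $2g_A-w_j$. By Lemma 1, the remaining rounds contribute at most
$$2\sum_{j\ge1}\big(\rho_j(x,y)-\rho_{j+1}(x,y)\big)\le2\rho_1(x,y)=\epsilon d(x,y)/2.\qquad∎$$

The proof works for arbitrary sets $T_j$. A participant who computes the matrices from the announced sets is thus protected even if the aggregator misreports the tests.

## IV. Error Bounds and Overheads

### A. Error Bound for Histogram Estimation

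***Theorem 2:*** For every finite metric, $\epsilon>0$ and $r\ge1$, Algorithm 1 is accurate whenever
$$N\ge512\,(\log_2|S|)^{1/r}\,\Phi(\epsilon/64).$$

*Proof:* See Appendix A. ∎

The difficulty is that contractions create shortcuts. A false candidate could use them to join a populated group, after which it would pass every test. We show that this requires a connected family of tests that all passed by chance, and that the total probability of these families is small. No union bound over $S$ is taken before the last round.

### B. A Matching Lower Bound

***Theorem 3:*** Every accurate $\epsilon$-geo-indistinguishable protocol with $N\ge1/\gamma$ has $N\ge\Phi(\epsilon)/384$.

*Proof:* Fix $U\subseteq S$ with $|U|\ge2$ and $o\in U$. Let $t=\epsilon\operatorname{diam}U$. Let $Q$ be the law of the public coins and transcript when everyone holds $o$. For $k\in U\setminus\{o\}$, let $Q_k$ be the law when each participant independently holds $k$ with probability $4\gamma$, and $o$ otherwise.

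Let $E_k$ be the event that $k$ is the only point of $U\setminus\{o\}$ with estimate above $\gamma$. These events are disjoint and are failures under $Q$. Hence some $k$ has $Q(E_k)\le\beta/(|U|-1)$.

Under $Q_k$, the count of $k$ has mean $4\gamma N\ge4$. By Cantelli's inequality it exceeds $2\gamma N$ with probability at least $1/2$. Thus $Q_k(E_k)\ge15/32$. Data processing and $\beta\le1/16$ give
$$\mathrm{KL}(Q_k\|Q)\ge\frac{15}{32}\ln\frac{|U|-1}{\beta}-\ln2\ge\frac16\ln\frac{|U|}\beta .\tag{4}$$

For an upper bound we reduce to randomized response, as in [17]. Fix the public coins, and put $\pi=1/(1+e^t)$ and $\theta=1-2\pi$. Define $h_i$ by
$$f_i(\tau,o)=(1-\pi)h_i(\tau,0)+\pi h_i(\tau,1),\qquad f_i(\tau,k)=\pi h_i(\tau,0)+(1-\pi)h_i(\tau,1).$$
By (1), $h_i\ge0$. Each $h_i(\tau,b)$ is an affine combination of $f_i(\tau,o)$ and $f_i(\tau,k)$, with coefficients independent of $\tau$. Hence $\sum_\tau\prod_ih_i(\tau,b_i)=1$ for all bits $b_1,\dots,b_N$.

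So $Q$ and $Q_k$ arise by passing $N$ independent bits through the same channel. The bits have mean $\pi$ for $Q$ and mean $\pi+\delta\le1/2$ for $Q_k$, where $\delta=4\gamma\theta$. Bounding the divergence of one bit by its symmetrized divergence,
$$\frac{\mathrm{KL}(Q_k\|Q)}N\le\delta\ln\frac{(\pi+\delta)(1-\pi)}{\pi(1-\pi-\delta)}\le2\delta\ln\Big(1+\frac\delta\pi\Big)=8\gamma\theta\ln\big(1+4\gamma(e^t-1)\big).$$
We have $\theta\le1$ and $\theta(e^t-1)\le2(\cosh t-1)$. By concavity of the logarithm, the right side is at most $8\gamma\ln(1+8\gamma(\cosh t-1))\le64\psi(t)$. Combine this with (4). ∎

Taking $r=1+\lceil\log_2\log_2|S|\rceil$ in Theorem 2 makes $\kappa\le2$ and gives the main result.

***Corollary 1:*** For every finite metric and every $\epsilon>0$,
$$\max\Big\{\frac1\gamma,\frac{\Phi(\epsilon)}{384}\Big\}\ \le\ N^*\ \le\ \Big\lceil\max\Big\{\frac1\gamma,\ 1024\,\Phi(\epsilon/64)\Big\}\Big\rceil .$$

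### C. Computational Overheads

Constructing a round's matrix takes $O(|S|^3)$ arithmetic operations, for the shortest paths. Given the matrix, each participant spends $O(|S|)$ operations and sends at most $|S|$ bits. The aggregator spends $O(N|S|)$ operations on the tests. The algorithm uses no public coins and never computes $\Phi$.

## V. Scenarios

Table I summarizes this section. On these domains the matrices of [1] satisfy ordinary $\epsilon$-local differential privacy. Theorem 3, applied to the discrete metric, shows that they need $\Omega(\log|S|)$ participants with any estimator.

TABLE I: Participants needed for fixed $\epsilon\le1$, $\gamma$ and $\beta$. The last row assumes sufficiently small $\epsilon$.

| Domain | BFMM [1] | Best one-round protocol | Best protocol |
|---|---|---|---|
| $\{0,1\}^D$, Manhattan | $\Theta(D)$ | $O(\log^2D)$ | $\Theta(\log D)$ |
| $\{0,1\}^D$, Euclidean | $\Theta(D)$ | $\Omega(D^{2/3})$, $O(D^{2/3}\log D)$ | $\Theta(\sqrt D)$ |
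| Bounded-degree expander, $n$ vertices | $\Theta(\log n)$ | $\Theta(\log n)$ | $\Theta(1)$ |

### A. Graphs and Multi Dimensional Grids

***Theorem 4:*** Let $\epsilon\le1$. The following hold with universal constants.

(a) For the shortest-path metric of a connected unweighted graph of maximum degree $\Delta$,
$$N^*=\Theta\Big(\frac{\ln(\Delta/\beta)}{\epsilon^2\gamma^2}\Big).$$

(b) For $\{0,\dots,m\}^D$ with Euclidean distance and any $m\ge1$,
$$N^*=\Theta\Big(\frac{\ln(D/\beta)}{\epsilon^2\gamma^2}+\frac{\sqrt D}{\epsilon\gamma}\Big).$$

*Proof:* We estimate $\Phi$ using (2) and apply Corollary 1.

(a) A set of diameter $t\ge1$ has at most $(\Delta+1)^t$ points, and $\psi(\epsilon t)\ge t\psi(\epsilon)$. So $\Phi(\epsilon)\le\ln((\Delta+1)/\beta)/\psi(\epsilon)$. A largest closed neighborhood gives $\Phi(\epsilon)\ge\ln((\Delta+1)/\beta)/\psi(2\epsilon)$.

(b) The sets $\{0,e_1,\dots,e_D\}$ and $\{0,1\}^D$ give the two terms as lower bounds. For the upper bound, let $U$ have diameter $t\ge1$. Integer vectors satisfy $\|z\|_1\le\|z\|_2^2$, so $\ln|U|\le t^2\ln(2D+1)$. Also, for every $a>0$,
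$$|U|\le e^{at^2}\Big(\sum_{z\in\mathbb Z}e^{-az^2}\Big)^D\le e^{at^2+2D/a}.$$
Taking $a=\sqrt D/t$ gives $\ln|U|\le3t\sqrt D$. Use the first estimate against $\gamma^2\epsilon^2t^2$ in (2), and the second against $\gamma\epsilon t$. ∎

Part (a) includes Manhattan grids, where $D\le\Delta\le2D$. Neither bound depends on the extent of the map.

### B. The Need for Interaction

***Theorem 5:*** For every family of bounded-degree expanders there is $\epsilon_0>0$ with the following property. Fix $\epsilon\le\epsilon_0$, $\gamma$ and $\beta$. On the $n$-vertex graph, as $n\to\infty$ and uniformly in $r$,
$$N^*_r=\Theta\big((\log n)^{1/r}\big),\qquad \Omega(\log\log n)\le N^*_{\rm seq}\le O\big((\log\log n)^2\big),\qquad N^*=\Theta(1).$$

***Theorem 6:*** On $\{0,1\}^D$ with Euclidean distance, $D\ge3$ and $\epsilon\le1$,
$$N_r^*\ge\frac1{27r}\,D^{\frac1{2(1-4^{-r})}} .$$

*Proof of Theorems 5 and 6:* See Appendix B. ∎

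Theorem 5 shows that the order $\log\log|S|$ of the number of rounds behind Corollary 1 is optimal in the worst case. Theorem 6 shows that no fixed number of rounds attains $O(\sqrt D)$ on the Euclidean cube.

### C. A One-Round Approach for Binary Attributes

***Theorem 7:*** Let $S=\{0,1\}^D$ and $\epsilon\le1$. There is a one-round, public-coin, $\epsilon$-geo-indistinguishable protocol that is accurate whenever $N\ge C\,\Gamma\ln(D/\beta)/\gamma^2$. Here $C$ is universal, $\Gamma=O(\epsilon^{-2}\log 2D)$ for Manhattan distance, and $\Gamma=O_\epsilon(D^{2/3})$ for Euclidean distance. Each participant sends $O(D)$ bits, and the running time is polynomial in $N$, $D$ and $1/\gamma$.

*Proof:* See Appendix C. ∎

## VI. Related Work

**Locally private histograms:** Hsu, Khanna and Roth [5] initiated the study of heavy hitters in the local model. Bassily and Smith [6] and Bun, Nelson and Stemmer [7] established the one-round rate $\ln(|S|/\beta)/(\epsilon\gamma)^2$ at high privacy. Canonne and Gentle [8] gave nearly tight bounds in all privacy regimes. These results concern the discrete metric. Theorem 3 uses hard instances of the same type as [8], together with the randomized response reduction of Vadhan and Wang [17]. Our main contribution is that this lower bound can be attained on every metric.

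**Metric privacy:** Besides [1], local estimation under metric or context-dependent constraints is studied in [10], [11], [12], for objectives such as transport distance, range counts and total variation. Boedihardjo, Strohmer and Vershynin [13] relate the accuracy of releasing a point to metric entropy. The closest result to ours is by Ghazi, Kumar, Manurangsi and Steinke [9]. They show that $O(\log D/(\epsilon\gamma))$ records suffice for histograms on the Hamming cube with a *trusted* curator. Appendix C adapts their recursion over blocks of attributes. We know of no earlier characterization of maximum error for general metrics in the local model.

**Interaction:** Separations between modes of interaction are known in local differential privacy for tasks such as masked parity and pointer chasing [14], [15], [16]. Here they arise from histogram aggregation itself. Our proofs use the standard link between concentration and transport inequalities [20], [21].

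**Region growing:** The heuristic construction in [1] can be read as growing disjoint balls until they touch. Continuing after they merge follows the moat growing method of Goemans and Williamson [18]. Growing only those clusters that remain unresolved resembles union-find decoding [19], and our count of witnesses is a Peierls-type argument. In our setting the moats carry the privacy budget, and noisy tests decide which of them grow.

## VII. Conclusion

With interaction, the number of participants needed to control the maximum error of a geo-indistinguishable histogram is determined by its most crowded set of buckets. Adaptive bit flipping attains this number on every finite metric, up to constant factors in $N$ and $\epsilon$, and its worst-case dependence on the number of rounds is optimal. Two questions remain open: a characterization for one round on every metric, and whether the constant factor in $\epsilon$ can be removed by a finer invariant.

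## References

[1] S. Wang, L. Huang, P. Wang, Y. Shen, H. Xu, and W. Yang, "Privacy preserving big histogram aggregation for spatial crowdsensing," in *IPCCC*, 2015.

[2] M. E. Andrés, N. E. Bordenabe, K. Chatzikokolakis, and C. Palamidessi, "Geo-indistinguishability: Differential privacy for location-based systems," in *CCS*, 2013.

[3] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi, "Broadening the scope of differential privacy using metrics," in *PETS*, 2013.

[4] Ú. Erlingsson, V. Pihur, and A. Korolova, "RAPPOR: Randomized aggregatable privacy-preserving ordinal response," in *CCS*, 2014.

[5] J. Hsu, S. Khanna, and A. Roth, "Distributed private heavy hitters," in *ICALP*, 2012.

[6] R. Bassily and A. Smith, "Local, private, efficient protocols for succinct histograms," in *STOC*, 2015.

[7] M. Bun, J. Nelson, and U. Stemmer, "Heavy hitters and the structure of local privacy," in *PODS*, 2018.

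[8] C. L. Canonne and A. Gentle, "Locally private histograms in all privacy regimes," in *ITCS*, 2025.

[9] B. Ghazi, R. Kumar, P. Manurangsi, and T. Steinke, "Algorithms with more granular differential privacy guarantees," in *ITCS*, 2023.

[10] M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, and A. Pazii, "Metric-based local differential privacy for statistical applications," arXiv:1805.01456, 2018.

[11] Z. Xiang, B. Ding, X. He, and J. Zhou, "Linear and range counting under metric-based local differential privacy," in *ISIT*, 2020.

[12] J. Acharya, K. Bonawitz, P. Kairouz, D. Ramage, and Z. Sun, "Context-aware local differential privacy," in *ICML*, 2020.

[13] M. Boedihardjo, T. Strohmer, and R. Vershynin, "Metric geometry of the privacy-utility tradeoff," arXiv:2405.00329, 2024.

[14] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" in *FOCS*, 2008.

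[15] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," in *FOCS*, 2019.

[16] M. Joseph, J. Mao, and A. Roth, "Exponential separations in local differential privacy," in *SODA*, 2020.

[17] S. Vadhan and T. Wang, "Concurrent composition of differential privacy," in *TCC*, 2021.

[18] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, 1995.

[19] N. Delfosse and N. H. Nickerson, "Almost-linear time decoding algorithm for topological codes," *Quantum*, 2021.

[20] N. Alon and V. D. Milman, "λ₁, isoperimetric inequalities for graphs, and superconcentrators," *J. Combin. Theory Ser. B*, 1985.

[21] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

## Appendix

### A. The proof of the error bound in Theorem 2

Fix the dataset. Let $P=\{k:p_k\ge\gamma/2\}$, so $|P|\le2/\gamma$. Call points outside $P$ *false*. Call a group *light* if its region has $p$-mass below $\gamma/2$.

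**Step 1: A single test.** Consider $N$ independent bits, each with mean $\pi_j$ or $1-\pi_j$. Write $w=w_j$ and $\theta=1-2\pi_j=\tanh(w/2)$. Each bit has variance $v=\pi_j(1-\pi_j)$, and $\theta/v=2\sinh w$.

By Bennett's inequality, a one-sided deviation $\delta$ of their average has probability at most $\exp(-\frac{N\delta}2\ln(1+\delta/v))$. For $\delta=\gamma\theta/8$,
$$\frac\delta2\ln\Big(1+\frac\delta v\Big)\ge\frac{\gamma\theta}{64}\ln(1+\gamma\sinh w)\ge\frac{\gamma}{128}\ln(1+\gamma\theta\sinh w)=\frac{\psi(w)}{128}.$$
The second inequality is immediate if $\theta\ge1/2$. Otherwise $\gamma\sinh w\le1$, and we use $u/2\le\ln(1+u)\le u$ on $[0,1]$.

Put $q_j=\exp(-N\psi(w_j)/128)$. Conditionally on earlier rounds, the tests of round $j$ are independent, and:

- A light group passes with probability at most $q_j$. To see this, raise all bit means in its region to $1-\pi_j$.
- A group containing a point $k$ with $p_k\ge7\gamma/8$ fails with probability at most $q_j$. To see this, lower all bit means away from $k$ to $\pi_j$.

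Moreover, each round-0 estimate has error above $\gamma/8$ with probability at most $2q_0$.

**Step 2: Parameters.** Let $\lambda=\Phi(\epsilon/64)$ and $\varphi(t)=2\lambda\psi(t/8)$. Fix $x$ and list the other points $y_1,y_2,\dots$ by increasing distance from $x$. Applying Definition 3 to $\{x,y_1,\dots,y_m\}$ gives
$$\lambda\psi(\rho_1(x,y_m)/8)\ge\ln((m+1)/\beta).$$
Consequently,
$$\sum_{y\ne x}e^{-\varphi(\rho_1(x,y))}\le\beta^2,\qquad \lambda\psi(w_0)\ge8\ln(1/\beta).\tag{5}$$

For $j\ge1$ put $z_j=e^{-\varphi(4w_j)}$. We have $\varphi(4w_j)=2\lambda\kappa\psi(w_{j-1})$ and $\psi(w_j)\ge2\kappa\psi(w_{j-1})$. Hence $z_j\le\beta^{8(2\kappa)^j}$. Together with $N\ge512\kappa\lambda$ and $\kappa^r=\log_2|S|$, this gives
$$q_{j-1}\le z_j^2,\qquad Z:=\sum_{j\ge1}z_j\le2\beta^{16},\qquad |S|\,q_{r-1}\le\beta^{16}.\tag{6}$$

**Step 3: Reduction to one point.** Call a round *clean* if all its groups that contain a false point are light. Round 0 is clean.

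Let $B(x)$ be the event that, for some $1\le J\le r-1$, rounds $0,\dots,J-1$ are clean and a false point $k\in T_J$ has $\rho_J(x,k)<2w_J$. Steps 4 and 5 will show that
$$\Pr[B(x)]\le17\beta^{16}\quad\text{for every }x\in S.\tag{7}$$

Suppose $J$ is the first unclean round, and $A$ is a group of that round that contains a false point and is not light. If $A$ meets $P$, connectivity gives $x\in A\cap P$ within $\rho_J$-distance less than $2w_J$ of a false member, so $B(x)$ holds. If $A$ does not meet $P$, then $B(x)$ holds throughout its region. In both cases $\sum_xp_x\mathbf 1[B(x)]\ge\gamma/2$. By Markov's inequality and (7), some round is unclean with probability at most $34\beta^{15}$.

By Step 1 and (6), the following three events have total probability at most $Z/\gamma+4q_0/\gamma+|S|q_{r-1}\le7\beta^{15}$:

- a point with $p_k>\gamma$ is eliminated;
- a point of $P$ has round-0 error above $\gamma/8$;
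- a light group passes in the last round.

If all rounds are clean and none of these events occurs, then $T_r\subseteq P$ and $\|\hat p-p\|_\infty\le\gamma$. The failure probability is at most $41\beta^{15}\le\beta$. It remains to prove (7).

**Step 4: Extracting a witness.** Fix $x$ and put $R=P\cup\{x\}$. If $B(x)$ holds with $k=x$, then $x$ is false and passed round 0. This has probability at most $q_0\le\beta^{16}$. Otherwise $k\notin R$.

A *labelled forest* consists of a nonempty set $K\subseteq S\setminus R$, an acyclic parent map $u\mapsto u'\in K\cup R$, and a level $\ell(u)\ge1$ for each $u\in K$. It is a *witness* if:

(W1) each $u\in K$ belongs to a light passing group of round $\ell(u)-1$, and distinct points of equal level belong to distinct such groups;

(W2) $\sum_{u\in K}\varphi(\rho_1(u,u'))\le\sum_{u\in K}\varphi(4w_{\ell(u)})$.

We claim that $B(x)$ with $k\notin R$ yields a witness. Put $a_j=2(w_1+\dots+w_{j-1})$. Then $a_1=0$ and $a_{j+1}=a_j+2w_j\le4w_j$. For $j=J,\dots,1$, we construct a labelled forest on a set $K_j$, with levels at least $j$, satisfying (W1) and
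$$\sum_{u\in K_j}\varphi\big(\rho_j(u,u')+a_j\big)\le\sum_{u\in K_j}\varphi(a_{\ell(u)+1}).\tag{8}$$
For $j=1$ this implies (W2). For $j=J$, take $K_J=\{k\}$, $k'=x$ and $\ell(k)=J$.

Suppose the forest for $j+1$ is given. Replace each of its edges by a shortest path for the lengths (3). We may assume that all interior vertices lie in $T_j$: by the triangle inequality, deleting any other interior vertex does not lengthen the path. The paths together form a multigraph in which every vertex is connected to $R$.

Define
$$e(y,z)=(\rho_j(y,z)-2w_j)_+,\qquad \chi(t)=\varphi(t+a_{j+1})-\varphi(a_{j+1}).$$
The weight $e$ is at most the length (3). The function $\chi$ is increasing and convex with $\chi(0)=0$, so it is superadditive. Therefore, with the parents of the old forest,
$$\sum_{\text{edges }yz}\chi(e(y,z))\le\sum_{u\in K_{j+1}}\chi(\rho_{j+1}(u,u')).\tag{9}$$

Call a vertex of the multigraph *new* if it is outside $K_{j+1}\cup R$. New vertices are false and lie in $T_j$. Since round $j-1$ is clean, their groups in that round are light and passed. Two new vertices in the same such group are at $\rho_j$-distance zero, by Lemma 1 if $j\ge2$, and because groups are singletons if $j=1$. Merge the new vertices of each group into one representative, which changes no weight $e$.

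Give the representatives level $j$ and add them to $K_{j+1}$ to form $K_j$. Then (W1) holds. Choose new parents by a breadth-first search from $R$ in the merged multigraph. Each chosen edge satisfies
$$\varphi(\rho_j(u,u')+a_j)\le\chi(e(u,u'))+\varphi(a_{j+1}).$$
Sum over $K_j$ and apply (9). The left side of (8) for $j$ is then at most the left side for $j+1$ plus $(|K_j|-|K_{j+1}|)\varphi(a_{j+1})$. The right side grows by exactly this amount, which completes the induction.

**Step 5: Counting witnesses.** Condition (W2) is deterministic. Fix a labelled forest satisfying it. Whether its level-$j$ points lie in distinct light groups of round $j-1$ is determined before the answers of that round. Conditioning round by round, and using (6) and (W2),
$$\Pr[\text{(W1)}]\le\prod_{u\in K}z_{\ell(u)}^2\le\prod_{u\in K}z_{\ell(u)}\,e^{-\varphi(\rho_1(u,u'))}.$$

We sum over forests with $|K|=m$. After identifying $R$ to one root and ordering children, there are at most $4^m$ tree shapes. For each shape, sum over the labels from the leaves towards the root. Summing over a vertex's level contributes at most $Z$. By (5), summing over its location contributes at most $\beta^2$. A child of the root has a further $|R|$ choices of parent, and $|R|\beta^2\le1$.

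Thus a witness exists with probability at most $\sum_{m\ge1}(4Z)^m\le16\beta^{16}$. Adding the case $k=x$ proves (7). ∎

### B. The proof of the round bounds in Theorems 5 and 6

Let all participants hold the same point $X$, drawn from the uniform law $\mu$ on $S$. An accurate protocol identifies $X$ with probability at least $15/16$. Let $I_j$ be the mutual information between $X$ and the transcript after $j$ rounds, including public coins. For $|S|\ge8$, Fano's inequality shows that the final value is at least $\frac12\ln|S|$.

Write $W_1$ for the transport distance with cost $d$.

***Lemma 2:*** Suppose $W_1(\nu,\mu)\le\omega(\mathrm{KL}(\nu\|\mu))$ for all $\nu$, where $\omega$ is concave and increasing. Let $\Pi$ be the transcript before a round, and $Y$ one message of that round. Then $I=I(X;\Pi)$ and $\iota=I(X;Y\mid\Pi)$ satisfy
$$\iota\le4\epsilon\,\omega(I+\iota).$$

*Proof:* Let $L(x)$ be the log-probability of the observed $Y$, given $\Pi$ and $X=x$. This probability is a ratio of two factors satisfying (1), so $L$ is $2\epsilon$-Lipschitz. Let $\nu$ and $\nu'$ be the posteriors of $X$ given $\Pi$ and given $(\Pi,Y)$. By Jensen's inequality,
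$$\iota=\mathbb E\Big[\int L\,d\nu'-\ln\int e^L\,d\nu\Big]\le\mathbb E\int L\,d(\nu'-\nu)\le2\epsilon\,\mathbb E\big[W_1(\nu',\mu)+W_1(\nu,\mu)\big].$$
The expected divergences of $\nu'$ and $\nu$ from $\mu$ are $I+\iota$ and $I$. Now use concavity and monotonicity of $\omega$. ∎

Given $X$ and $\Pi$, the messages of a round are independent. The round therefore adds at most the sum of their individual informations.

**Expanders, lower bounds.** Lipschitz functions on bounded-degree expanders have exponential tails [20]. Precisely, there is $c>0$, depending only on degree and expansion, such that $\mathbb E_\mu e^{c(f-\mathbb E_\mu f)}\le e$ for all 1-Lipschitz $f$. The entropy inequality and Kantorovich duality allow $\omega(u)=(1+u)/c$.

For $\epsilon\le\epsilon_0=\min\{1,c/8\}$, Lemma 2 gives $\iota\le1+I$. Hence $1+I_r\le(N+1)^r$, and $N+1\ge(\frac12\ln n)^{1/r}$. A sequential protocol can be run as at most $N$ rounds with one message each. This gives $2^N\ge\frac12\ln n$.

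**Expanders, upper bounds.** The proof of Theorem 4(a) gives $\Phi(\epsilon/64)=O(1)$. Theorem 2 then gives the bounds on $N_r^*$ and $N^*$.

For a sequential protocol, take $r=1+\lceil\log_2\log_2n\rceil$. Randomly split the participants into $r$ batches of size $m$, and let batch $j$ answer only round $j$. Privacy follows from the proof of Theorem 1.

The batch frequencies satisfy $\mathbb E\|p^{(j)}-p\|_2^2\le1/m$. If $m\ge128r/(\beta\gamma^2)$, all of them are within $\gamma/8$ of $p$ in maximum norm, except with probability $\beta/2$. Condition on such a split.

Repeat Appendix A with $m$ in place of $N$ and $\beta/r$ in place of $\beta$. The hypothesis of Theorem 2 now asks only for $m$ of order $\log r$. Define $P$ using $p^{(0)}$, and lightness in round $j$ using $p^{(j)}$. Steps 1, 2, 4 and 5 are unchanged. In Step 3, apply Markov's inequality to each of the $r$ batch distributions. Every point with $p_k>\gamma$ has frequency at least $7\gamma/8$ in every batch, and the round-0 estimates on $P$ are within $\gamma/4$ of $p$.

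The conditional failure probability is at most $41r(\beta/r)^{15}\le\beta/2$. Thus $m=O(r)$ suffices, and $N=O(r^2)$.

**The Euclidean cube.** Marton's inequality [21] bounds the Hamming transport distance from $\nu$ to $\mu$ by $\sqrt{D\,\mathrm{KL}(\nu\|\mu)/2}$. Euclidean distance is the square root of Hamming distance, so Jensen's inequality allows $\omega(u)=(Du)^{1/4}$.

Write $I=D^{1/3}v$ and $\iota=D^{1/3}y$. Lemma 2 gives $y\le4(v+y)^{1/4}$. Separating the cases $y\ge v$ and $y<v$ yields $y\le8(1+v)^{1/4}$.

Put $V_j=1+I_j/D^{1/3}$. This sequence is nondecreasing, $V_0=1$, and $V_j-V_{j-1}\le8NV_{j-1}^{1/4}$. Summing gives $V_j\le9NrV_{j-1}^{1/4}$ for $j\le r$. Hence
$$\tfrac13D^{2/3}\le V_r\le(9Nr)^{\frac43(1-4^{-r})},$$
where the first inequality is Fano's. The last exponent is at least 1, and Theorem 6 follows. ∎

### C. The proof of the one-round bound in Theorem 7

**Randomizer.** Pad with zeros so that $D$ is a power of two. For $b=1,2,4,\dots,D$, divide the coordinates into $b$ equal consecutive blocks. These blocks form a binary tree.

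Independently for each participant, the public coins select a value $b$ with probability $\alpha_b$, specified below, and a uniform $\xi\in\{0,1\}^D$. For a string $u$ on a block $v$, put $\sigma_v(u)=(-1)^{\langle\xi_v,u\rangle}$.

A participant holding $x$ forms $\sigma=(\sigma_v(x_v))_v\in\{\pm1\}^b$. The report is $y\in\{\pm1\}^b$, chosen with probability proportional to $e^{G(\langle\sigma,y\rangle)}$, where
$$G(t)=\epsilon t/2\ \ \text{(Manhattan)},\qquad G(t)=\epsilon\sqrt{t_+/2}\ \ \text{(Euclidean)}.$$
It can be sampled by first drawing the number of disagreements with $\sigma$. The normalizing constant does not depend on $\sigma$. Changing $k$ attributes changes $\langle\sigma,y\rangle$ by at most $2k$, and so changes $G$ by at most $\epsilon k$ or $\epsilon\sqrt k$, respectively. This proves privacy.

**Signal strength.** By symmetry, $\mathbb E[y_v\mid\sigma]=\theta_b\sigma_v$, where $\theta_b=\mathbb EW/b$ and $W=\langle\sigma,y\rangle$. In the Manhattan case, $\theta_b=\tanh(\epsilon/2)$.

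In the Euclidean case, let $M\ge1$ be the mean of $e^{G(W)}$ for uniform $y$. For fixed $\delta>0$ and large $b$, the binomial moderate deviation estimate shows that a uniform $y$ has $W\ge\delta b^{2/3}$ with probability at least $e^{-\delta^2b^{1/3}}$. Choosing $\delta$ small in terms of $\epsilon$ gives
$$\ln M\ge\big(\epsilon\sqrt{\delta/2}-\delta^2\big)b^{1/3}=\Omega_\epsilon(b^{1/3}).$$

Under the law of the report, $\mathbb EG(W)\ge\ln M$, because relative entropy is nonnegative. Jensen's inequality then gives $\mathbb EW_+\ge2(\ln M/\epsilon)^2=\Omega_\epsilon(b^{2/3})$. On $\{W<0\}$ the density with respect to the uniform law is $1/M\le1$, so $\mathbb E(-W)_+\le\sqrt b$.

Hence $\theta_b=\Omega_\epsilon(b^{-1/3})$ for large $b$. For the finitely many remaining $b$, we have $\theta_b>0$, because $G(t)>G(-t)$ for $t>0$.

**Estimator.** Put $\Gamma=\sum_b\theta_b^{-2}$, which has the stated order, and $\alpha_b=\theta_b^{-2}/\Gamma$. For a block $v$ in the partition into $b$ blocks, estimate the frequency of the string $u$ by
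$$\hat p_v(u)=\frac1N\sum_{i:\,b_i=b}\frac{y_{i,v}\,\sigma_{i,v}(u)}{\alpha_b\theta_b}.$$
This is unbiased, since $\mathbb E[\sigma_v(x_v)\sigma_v(u)]=\mathbf 1[x_v=u]$. Each participant's term has second moment $\Gamma$ and magnitude at most $\Gamma$. By Bernstein's inequality, the error exceeds $\gamma/4$ with probability at most $2\exp(-cN\gamma^2/\Gamma)$, for a universal $c>0$.

Build a list for each block, from the leaves upward. At a leaf, test both bits. At any other block, test all concatenations of strings from its two children's lists. Keep the strings with estimate at least $3\gamma/4$, and abort if a list has more than $2/\gamma$ entries. Output the estimates on the root's list, and zero elsewhere.

Consider all one-bit strings, together with all concatenations of two child strings whose true frequencies are at least $\gamma/2$. This family is fixed by the data and has $O(D/\gamma^2)$ members. For the stated $N$, all its estimates are within $\gamma/4$ with probability at least $1-\beta$.

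On that event, induction up the tree shows that only members of this family are tested. Each list contains every string of frequency at least $\gamma$ and none of frequency below $\gamma/2$. The protocol therefore does not abort, and its maximum error is at most $\gamma$. ∎
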